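# The Limits of Common-Markup Pricing under the Cascade Browse Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much revenue is lost in the cascade browse model of Tang and Yuan when only a few distinct markups may be charged. Their algorithm for joint sequencing and logit pricing charges one markup on all products and guarantees $1/4-\epsilon$ of the optimum. Under their assumption that every product has price sensitivity one, we show that the best guarantee attainable with one markup lies between $0.93$ and $0.975$. The bound $0.93$ is an existence result; in polynomial time we reach $3/4$. It holds even against a platform that sets prices after seeing the consideration set, and against that benchmark it cannot be raised to $0.937$. For $k$ markups and $B$ display positions, we determine the worst-case additive loss up to an absolute constant: it is the $2k$-fold iterated logarithm of $B$. Hence $\frac12\log^*B+O(1)$ markups are necessary and sufficient to keep the loss bounded.

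## 1. Introduction

In this paper, we revisit the joint sequencing and pricing problem of Tang and Yuan [1]. A platform lists at most $B$ products and prices them. A consumer reads the list from the top and, after each product, goes on with a probability that depends on that product. When she stops, she chooses among the products she has seen by the Multinomial Logit (MNL) model. All products have the same price sensitivity, and money is measured so that it equals one.

The pricing algorithm of [1] has ratio $1/4-\epsilon$, and it adds the same markup to the cost of every product. A common markup is optimal when the consideration set is known. Here the set is random, and the platform can gain by discounting the top of the list, which is all that an impatient consumer sees. We study how far the guarantee of [1] can be improved while keeping a common markup, and what each further markup is worth.

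We obtain the following results.

1. Every priced sequence has a suffix that earns at least $0.93$ of its revenue with a single markup (Theorem 1). The proof reduces all instances to a finite table of explicit numerical inequalities. A single-markup solution with ratio $3/4$ can be found in polynomial time (Theorem 2).
2. No single-markup algorithm has ratio $0.975$, whatever its running time. Against a platform that prices each realized consideration set separately, the best single-markup ratio lies between $0.93$ and $0.937$ (Theorems 1 and 3).
3. With $k$ markups, the worst-case additive loss is $\ln\ln\cdots\ln B$, with $2k$ logarithms, up to a constant independent of $k$ and $B$ (Theorems 4 and 5). One markup loses $\ln\ln B$, and each additional markup takes two more logarithms.

**Literature Review:** The optimality of a common markup under the standard MNL model is classical [2, 3]. Apart from [1], the closest work is that of Gallego, Li, Truong and Wang [4], where browsing depth does not depend on the products shown. They prove that optimal markups increase down the list. They also obtain constant-factor guarantees against a platform that knows the depth, when the depth is new better than used in expectation (NBUE). We borrow from them the use of an informed benchmark and of a comparison with the exponential distribution. Our Lemma 3 extends to nonlinear functions the classical fact that an NBUE variable is dominated in convex order by an exponential one [5].

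The cost of simple prices has also been studied in other models. Gallego and Berbeglia [6] compare single-factor pricing with personalized pricing, with bounds that depend on the spread of the personalized prices. Jin and Li [7] bound the cost of a short price list for buyers with budgets. For the cascade browse model, we know of no earlier single-markup guarantee above $1/4$, and of no earlier limit on such guarantees.

## 2. Preliminaries and Problem Formulation

**Some notations.** $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$, and it is concave. The function $\lambda\mapsto W(e^\lambda)$ has derivative $W/(1+W)$, so it is convex with slope below one.

Let $L_0(x)=x$ and $L_{j+1}(x)=\ln\max\{1,L_j(x)\}$. Each $L_j$ is nondecreasing and 1-Lipschitz. We write $\log^*x$ for the least $j$ with $L_j(x)\le1$.

Throughout, $T$ is an exponential variable with mean one. With $E_1$ the exponential integral, define
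$$Q(a)=\mathbb E\frac{T}{T+a}=1-ae^aE_1(a),\qquad H(s)=\mathbb E\,W(sT)=\int_0^\infty e^{-we^w/s}\,dw .$$
The function $Q$ decreases continuously from 1 to 0. Since $\mathbb E[T(T+a)]=a+2$, the Cauchy–Schwarz inequality gives
$$Q(a)\ge 1/(a+2).\tag{1}$$

### 2.1. Browsing and purchasing

There are $N$ products. Product $i$ has quality $q_i$, cost $c_i$ and continuation probability $\theta_i$. We call $v_i=e^{q_i-c_i-1}$ its *attraction*. At price $p_i$, its *markup* is $m_i=p_i-c_i$ and its preference weight is $\beta_i=e^{q_i-p_i}=v_ie^{1-m_i}$. A consideration set $\mathcal C$ yields revenue
$$g(\mathcal C,\mathbf m)=\frac{\sum_{i\in\mathcal C}m_i\beta_i}{1+\sum_{i\in\mathcal C}\beta_i}.$$

Given a sequence $S$, the consumer sees its first product. After seeing product $i$, she sees the next product, if there is one, with probability $\theta_i$. Let $\Theta_i^S$ be the probability that she sees $i$. Let $f(S,\mathbf m)$ be the expected revenue and $V_S$ the random total attraction of the products she sees. With a common markup $m$,
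$$f(S,m)=m\,\mathbb E\frac{V_S}{V_S+e^{m-1}}.\tag{2}$$

We use two known results.

**Lemma 1** ([3]). *The maximum of $g(\mathcal C,\mathbf m)$ over $\mathbf m$ is $W(\sum_{i\in\mathcal C}v_i)$. It is attained by the common markup $1+W(\sum_{i\in\mathcal C}v_i)$.*

**Lemma 2** ([8, 9]). *A sequence $S^\circ$ that maximizes $\mathbb EV_S=\sum_{i\in S}\Theta_i^Sv_i$ subject to $|S|\le B$ can be found with $O(N\log N+NB)$ arithmetic operations.*

### 2.2. Problem formulation

Problem **P.B** of [1] is to maximize $f(S,\mathbf m)$ subject to $|S|\le B$. We denote its value by $\mathrm{OPT}$, and the value of the following restriction by $\mathrm{OPT}_k$.

> **P.B($k$)** $\quad\max f(S,\mathbf m)$
>
> **subject to:** $|S|\le B$, and the markups on $S$ take at most $k$ distinct values.

A platform that could price each realized consideration set separately would earn $Z(S)=\mathbb E\,W(V_S)$. Let $Z^*=\max_{|S|\le B}Z(S)$. By Lemma 1 and Jensen's inequality,
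$$f(S,\mathbf m)\le Z(S),\qquad \mathrm{OPT}_k\le\mathrm{OPT}\le Z^*\le W(\mathbb EV_{S^\circ}).\tag{3}$$

## 3. Sequencing and pricing with one markup

The analysis in [1] uses the fact that every suffix of a feasible sequence is feasible. We show that a bound on the value of all suffixes controls the whole distribution of $V_S$. A sequence counts as a suffix of itself.

**Lemma 3.** *Let $h$ be a function on $[0,\infty)$ whose derivative is continuous, positive, nonincreasing and log-convex. Let $s>0$, and suppose that $\mathbb Eh(V_{S'})\le\mathbb Eh(sT)$ for every suffix $S'$ of $S$. Then $\mathbb E\psi(V_S)\le\mathbb E\psi(sT)$ for every continuously differentiable $\psi$ such that $\psi'/h'$ is nonnegative and nondecreasing.*

*Proof:* We use induction on $|S|$. The empty sequence is trivial. Let $G_S(x)=\Pr[V_S>x]$, so that $\mathbb E\psi(V_S)=\psi(0)+\int_0^\infty\psi'G_S$. The function $\psi'/h'$ is a nonnegative mixture of indicators of right half-lines. It therefore suffices to prove
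$$I(y):=\int_y^\infty h'(x)\big(G_S(x)-e^{-x/s}\big)\,dx\le0\qquad\text{for all }y\ge0 .$$
The hypothesis gives $I(0)\le0$.

Suppose first that $y>0$ and $G_S(y)\le e^{-y/s}$. Delete from $S$ the longest prefix whose total attraction is at most $y$, and call the rest $S'$. The prefix is nonempty because $G_S(y)<1$. The consumer reaches $S'$ exactly when $V_S>y$, and she has collected attraction at most $y$ before doing so. Hence
$$G_S(y+x)\le G_S(y)\,G_{S'}(x)\le e^{-y/s}G_{S'}(x)\qquad(x\ge0).$$
By log-convexity, $h'(y+x)/h'(x)$ is nondecreasing in $x$. The induction hypothesis for $S'$, applied to $x\mapsto h(y+x)$, gives
$$I(y)\le e^{-y/s}\int_0^\infty h'(y+x)\big(G_{S'}(x)-e^{-x/s}\big)\,dx\le0 .$$

Suppose next that $G_S(y)>e^{-y/s}$. Let $y'$ be the supremum of $\{x\le y:G_S(x)\le e^{-x/s}\}$, a set that contains 0. Then $I(y')\le0$ by continuity of $I$. The integrand is positive on $(y',y]$, so $I(y)\le I(y')\le0$. $\Box$

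**Description of Algorithm 1.** The input is a nonempty sequence $S$.

1. For each nonempty suffix $S'$ of $S$, maximize $f(S',m)$ over the single variable $m$.
2. Return the best suffix together with its markup.

### 3.1. Performance analysis of Algorithm 1

The analysis uses an explicit function $K$. For $\mu\le1$, let $\Delta(\mu)=0$. For $\mu>1$, let $w>0$ and $\kappa=w+\frac2{w+2}$ be determined by $\kappa e^w=e^{\mu-1}$. The solution is unique because $\kappa e^w$ increases from 1 to $\infty$. Put
$$\Delta(\mu)=\frac{w-1+e^{-w}}{\kappa}-\frac{(w+\kappa)^2}{(1+w)\kappa}\left[\ln\Big(1+\frac w\kappa\Big)-\frac{w}{w+\kappa}\right].$$
For $a,y>0$, define
$$K(a,y)=H\big(e^{\mu-1}/a\big)+a\,\Delta(\mu),\qquad\text{where }\mu=y/Q(a).$$

**Theorem 1.** *For every nonempty sequence $S$, the revenue $U$ of Algorithm 1 is at least $0.93\,Z(S)$. In particular, $\mathrm{OPT}_1\ge0.93\,Z^*\ge0.93\,\mathrm{OPT}$.*

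*Proof:* For $a>0$, let
$$F_a(y)=\mathbb E\,W\big(e^{(y-U)/Q(a)}V_S\big).$$
This function is convex, has slope at most $1/Q(a)$, and satisfies $F_a(U)=Z(S)$. Lemma 4, proved below, shows that $F_a(y)\le K(a,y)$.

*Case 1: $U\le1/6$.* Choose $a$ with $Q(a)=U$. By (1), $a\ge4$. At $y=U$ we have $\mu=1$, so $Z(S)\le H(1/a)$. For $w=W(x)$, Lemma 1 gives $x/(1+x)\le w$, and therefore
$$W(x)-\frac{x}{1+x}=\frac{x}{1+x}\,(w+e^{-w}-1)\le\frac{w^3}2=\frac{x^2\,we^{-2w}}{2}\le\frac{x^2}{4e}.$$
Take expectations at $x=T/a$ and use (1) again:
$$Z(S)\le U+\frac1{2ea^2}\le U\Big(1+\frac{a+2}{2ea^2}\Big)<1.07\,U<U/0.93 .$$

*Case 2: $U>1/6$.* Choose the row of Table 1 whose interval $[y^-,y^+]$ contains $U$. At every finite endpoint $y$, the table gives $0.93\,K(a,y)\le y$. So the convex function $0.93F_a(y)-y$ is nonpositive at these endpoints. In the first eleven rows it is then nonpositive on the whole interval. In the last row it is nonincreasing, because $Q(0.02)>0.93$. In either case, setting $y=U$ gives $0.93\,Z(S)\le U$. $\Box$

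| $a$ | $Q(a)\approx$ | $y^-$ | $y^+$ | $K(a,y^-)\le$ | $K(a,y^+)\le$ |
|---|---|---|---|---|---|
| 4 | 0.17462 | 1/6 | 0.28 | 0.177 | 0.293 |
| 2.5 | 0.24119 | 0.28 | 0.45 | 0.293 | 0.478 |
| 1.4 | 0.34019 | 0.45 | 0.75 | 0.479 | 0.801 |
| 0.8 | 0.44700 | 0.75 | 1.15 | 0.801 | 1.228 |
| 0.5 | 0.53854 | 1.15 | 1.6 | 1.233 | 1.711 |
| 0.35 | 0.60553 | 1.6 | 2.2 | 1.719 | 2.365 |
| 0.25 | 0.66478 | 2.2 | 2.75 | 2.365 | 2.955 |
| 0.2 | 0.70133 | 2.75 | 3.3 | 2.955 | 3.547 |
| 0.16 | 0.73541 | 3.3 | 4 | 3.546 | 4.297 |
| 0.12 | 0.77546 | 4 | 5.5 | 4.297 | 5.903 |
| 0.07 | 0.83852 | 5.5 | 10 | 5.900 | 10.67 |
| 0.02 | 0.93155 | 10 | $\infty$ | 10.72 | – |

*Table 1. Each value of $K$ involves one root of an increasing function and one integral of a decreasing function, so it can be checked by bisection and Riemann sums. The tightest entry is $K(0.35,2.2)$, for which $\mu\approx3.6332$, $H\approx2.3447$ and $\Delta\approx0.0568$.*

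It remains to prove the bound on $F_a$.

**Lemma 4.** *$F_a(y)\le K(a,y)$ for all $a,y>0$.*

*Proof:* Let $m=U/Q(a)$ and $\mu=y/Q(a)$. No suffix $S'$ earns more than $U$ at markup $m$, so (2) gives
$$\mathbb E\frac{V_{S'}}{V_{S'}+e^{m-1}}\le Q(a).$$
Multiply all attractions by $e^{\mu-m}$ and put $u=e^{\mu-1}$. The scaled sequence satisfies the hypothesis of Lemma 3 with $h(x)=x/(x+u)$ and $s=u/a$. Its value of $Z$ is $F_a(y)$.

We cannot take $\psi=W$, because $\rho=W'/h'$ need not be monotone. At $x=te^t$, writing $\eta=ue^{-t}$, we have
$$\rho=\frac{(t+\eta)^2}{(1+t)\eta},\qquad\frac{d\ln\rho}{dt}=\frac{t^2+2t+2-\eta(t+2)}{(1+t)(t+\eta)} .$$
The derivative has the sign of $(t+\frac2{t+2})e^t-u$. If $\mu\le1$, then $\rho$ is nondecreasing, and Lemma 3 with $\psi=W$ proves the claim.

If $\mu>1$, take $w$ and $\kappa$ from the definition of $\Delta(\mu)$. Then $\rho$ decreases up to $x^*=we^w$ and increases afterwards. Its minimum is $\rho^*=\frac{(w+\kappa)^2}{(1+w)\kappa}$. Define
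$$\psi(x)=\begin{cases}w-\rho^*\big(h(x^*)-h(x)\big),&x<x^*,\\ W(x),&x\ge x^*.\end{cases}$$
Then $\psi\ge W$, and $\psi'/h'$ is positive, continuous and nondecreasing. The density of $sT$ is at most $a/u$, so Lemma 3 yields
$$F_a(y)\le\mathbb E\psi(sT)\le H(s)+\frac au\int_0^{x^*}(\psi-W)\,dx .$$
Integrating by parts, the last integral equals
$$\int_0^{x^*}x\,(W'-\rho^*h')\,dx=e^w(w-1)+1-\rho^*u\Big[\ln\Big(1+\frac{x^*}u\Big)-\frac{x^*}{x^*+u}\Big].$$
Since $u=\kappa e^w$, this is $u\Delta(\mu)$. $\Box$

**Remark.** Theorem 1 fails for every constant if the sequence must be displayed unchanged. Take $c_i=0$, $q_i=M^i$ and $\theta_i=1/M$ for $i=1,\dots,N$, in this order, and let $M\to\infty$. At prices $M^i-i\sqrt M$, the consumer buys the last product she sees with probability tending to one. The revenue is $(1-o(1))NM$. A common markup $m\ge0$ earns at most $\min\{m,M^i\}$ from a consumer who stops at $i$, and only $o(1)$ if $m\ge2M^i$. Its revenue is thus at most $M+O(1)$.

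### 3.2. A polynomial-time guarantee

Algorithm 1 needs a good sequence as input. The next result does not.

**Theorem 2.** *The sequence $S^\circ$ of Lemma 2, with an explicit common markup, earns at least $\frac34Z^*\ge\frac34\mathrm{OPT}$.*

*Proof:* Let $s=\mathbb EV_{S^\circ}$ and $w=W(s)$. By (3), it suffices to earn $3w/4$. Every suffix of $S^\circ$ has mean attraction at most $s$. Apply Lemma 3 with $h(x)=x$ and $\psi(x)=x-ux/(x+u)$, where $u=e^{m-1}$. Since $V_{S^\circ}$ and $sT$ have equal means,
$$f(S^\circ,m)\ge m\,Q(e^{m-1}/s)\qquad(m\ge0).$$

If $w\le0.57$, take $m=1+W(2s)$. By (1) and Lemma 1, the revenue is at least $ms/(2s+e^{m-1})=W(2s)/2$. This is at least $3w/4$, because $e^{w/2}\le4/3$.

Otherwise take $m=1+\ln(as)=1+\ln a+w+\ln w$, where $a=1.4$ for $w\in(0.57,1.3]$, $a=0.5$ for $w\in(1.3,3.5]$, and $a=0.12$ for $w>3.5$. The function $Q(a)(1+\ln a+w+\ln w)-3w/4$ is concave in $w$. By the values of $Q$ in Table 1, it exceeds $0.01$ at each finite endpoint of its interval. For $a=0.12$ it is also increasing. Hence it is positive throughout. $\Box$

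### 3.3. A limit on all single-markup algorithms

**Theorem 3.** *There is an instance with identical products in which $\mathrm{OPT}_1<0.975\,\mathrm{OPT}$ and $\mathrm{OPT}_1<0.937\,Z^*$.*

*Proof:* Let
$$m_0=\frac{Q(0.2)}{1-1.2\,Q(0.2)}=4.4274\ldots,\qquad s=5e^{m_0-1}=153.99\ldots$$
Take $N=B=n^2$ products with $v_i=s/n$ and $\theta_i=1-1/n$. When all of them are displayed, the total attraction seen can be written as
$$V=\frac sn\min\Big\{n^2,\Big\lceil\frac{T}{-\ln(1-1/n)}\Big\rceil\Big\}.$$
Thus $V\le sT+s/n$, and $V\to sT$ as $n\to\infty$.

*One markup.* For $m\ge0$, the function $x\mapsto mx/(x+e^{m-1})$ is nondecreasing and 1-Lipschitz. So displaying all products is best, and
$$\mathrm{OPT}_1\le\max_{m\ge0}\,mQ(e^{m-1}/s)+s/n .$$
Now $Q(e^\lambda)=\Pr[\ln T+\xi>\lambda]$ for an independent standard logistic variable $\xi$. Both summands have log-concave densities, so $mQ(e^{m-1}/s)$ is log-concave in $m>0$. Since $aQ'(a)=(1+a)Q(a)-1$, it is stationary at $m_0$. Its maximum is therefore $m_0Q(0.2)<3.106$.

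*The informed platform.* By Fatou's lemma, $\liminf Z^*\ge H(s)>3.316$.

*Increasing markups.* Let $b=s/25$ and $D(x)=\sqrt{1+x/b}$. Give the $j$-th product the markup $1+\ln(2bD(js/n))$. Its preference weight is then $\frac snD'(js/n)$. By convergence of Riemann sums, the revenue of a prefix with total attraction $x$ tends, locally uniformly in $x$, to
$$\frac1{D(x)}\int_1^{D(x)}\big(1+\ln(2bt)\big)\,dt=\ln(2b)\Big(1-\frac1{D(x)}\Big)+\ln D(x).$$
Taking expectations at $x=sT$ and using Fatou's lemma,
$$\liminf\mathrm{OPT}\ge\ln(2b)\big(1-0.2\sqrt\pi\,e^{0.04}\operatorname{erfc}(0.2)\big)+\tfrac12e^{0.04}E_1(0.04).$$
The right side is $1.7910\ldots+1.3953\ldots>3.186$.

Since $3.106/3.186<0.975$ and $3.106/3.316<0.937$, every sufficiently large $n$ works. $\Box$

## 4. Sequencing and pricing with $k$ markups

We now allow $k$ markups and measure the loss additively. Say that a set $\mathcal A$ of at most $B$ products *supports* $\sigma>0$ if
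$$\sum_{i\in\mathcal A}v_i\ge\sigma\qquad\text{and}\qquad v_i\ge\sigma(1-\theta_i)\ \text{ for all }i\in\mathcal A .$$

**Lemma 5.** *Let $\sigma=\frac12\mathbb EV_{S^\circ}$. The set $\mathcal A=\{i\in S^\circ:v_i\ge\sigma(1-\theta_i)\}$ supports $\sigma$, and $W(\sigma)\ge\mathrm{OPT}-\ln2$.*

*Proof:* The sum $\sum_i\Theta_i^{S^\circ}(1-\theta_i)$ telescopes and is at most one. So the products outside $\mathcal A$ contribute at most $\sigma$ to $\sum_i\Theta_i^{S^\circ}v_i=2\sigma$, and those in $\mathcal A$ contribute at least $\sigma$. The second claim follows from (3) and $W(2\sigma)\le W(\sigma)+\ln2$. $\Box$

The next algorithm uses nested prefixes. A deep discount on a very short prefix secures a sale to consumers who stop early, and few of the other consumers end up buying at that price.

**Description of Algorithm 2.** The input is $k$ and a set $\mathcal A$ that supports $\sigma$. Let $z=W(\sigma)$ and $n=\min\{B,z\}$.

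1. Display $\mathcal A$ in nonincreasing order of attraction, and number the products in this order. Put $x_j=v_j/\sigma$ and $Y_j=x_1+\dots+x_j$, with $Y_0=0$.
2. Let $t_1=\exp(L_{2k}(n))$ and $t_{i+1}=\exp(\exp t_i)$. Let $b_1=t_1$, and $b_i=t_i^2$ for $i\ge2$. Let $d_1=\infty$ and $d_{i+1}=e^{-2t_i}$.
3. For $1\le i\le k$, let $\gamma_i=\min\{b_i,d_i/x_1\}$. Call product $j$ *eligible* for level $i$ if $b_iY_{j-1}<d_i$.
4. Let $\mu_j$ be the largest $\gamma_i$ among the levels for which $j$ is eligible. Give product $j$ the markup $z+1-\ln\mu_j$.

At most $k$ markups are used. Every product is eligible for level 1, so $\mu_j\ge t_1\ge1$.

### 4.1. Performance analysis of Algorithm 2

**Theorem 4.** *For every instance and every $k\ge1$,*
$$\mathrm{OPT}-\mathrm{OPT}_k\le L_{2k}(\min\{B,\mathrm{OPT}\})+9 .$$

*Proof:* Run Algorithm 2 on the set from Lemma 5. By Lemma 6 below, its revenue is at least $z-L_{2k}(\min\{B,z\})-8.2$. This expression is nondecreasing in $z$, and $z\ge\mathrm{OPT}-\ln2$. $\Box$

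**Lemma 6.** *Algorithm 2 earns at least $z-L_{2k}(n)-8.2$.*

*Proof:* Product $j$ has preference weight $zx_j\mu_j$. Let
$$D_j=\sum_{l\le j}x_l\mu_l,\qquad C_j=\sum_{l\le j}x_l\mu_l\ln\mu_l .$$
The revenue $g_j$ of the first $j$ products satisfies
$$z-g_j=\frac{1-D_j+C_j}{D_j+1/z}\le\frac{1+C_j}{D_j+1/z}.\tag{4}$$

*The numerator.* Fix $i\ge2$. The products eligible for level $i$ form a prefix. Since $x_1$ is the largest of the $x_l$, their $x_l$ sum to at most $d_i/b_i+x_1$. The products priced at level $i$ therefore contribute to $C_j$ at most
$$\gamma_i\,(d_i/b_i+x_1)\ln b_i\le2d_i\ln b_i=4e^{-t_{i-1}}.$$
As $t_1\ge1$ and $t_2\ge e^e$, these bounds sum to less than $1.48$. Level 1 contributes at most $D_j\ln t_1$. By (4),
$$z-g_j\le\ln t_1+\frac{2.48}{D_j+1/z}.\tag{5}$$

*The denominator.* We claim that
$$D_j\ge\min\{b_iY_j,d_i\}\qquad(1\le i\le k).\tag{6}$$
If $\gamma_i<b_i$, the first product alone contributes at least $\gamma_ix_1=d_i$. Suppose $\gamma_i=b_i$. If the first $j$ products are all eligible for level $i$, then $D_j\ge b_iY_j$. Otherwise the eligible prefix ends at some $l<j$, and $D_j\ge b_iY_l\ge d_i$. This proves (6).

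Next, $D_j\ge x_1\ge1/B$, and $e^{t_k}\ge n$ by the choice of $t_1$. Hence $D_j+1/z\ge1/n\ge d_{k+1}$. Let $i\le k$ be the smallest index with $D_j+1/z\ge d_{i+1}$. Then $D_j<d_i$, so (6) gives $D_j\ge b_iY_j$. It follows that
$$\frac1{D_j+1/z}\le\sum_{i=1}^k\frac1{\max\{b_iY_j,d_{i+1}\}}.\tag{7}$$

*The expectation.* Let $J$ be the last product seen, and let $y<1$. A product with $Y_j\le y$ is not last in the list, and $1-\theta_j\le x_j$. So
$$\Pr[Y_J\le y]\le\sum_{j:Y_j\le y}(1-\theta_j)\le y .$$
Thus $Y_J$ stochastically dominates a uniform variable on $[0,1]$. The right side of (7) is nonincreasing in $Y_j$, so
$$\mathbb E\frac1{D_J+1/z}\le\sum_{i=1}^k\int_0^1\frac{dy}{\max\{b_iy,d_{i+1}\}}=\sum_{i=1}^k\frac{1+\ln b_i+2t_i}{b_i}\le3+\sum_{i\ge2}\frac4{t_i}<3.27 .$$
The lemma follows from (5), since $\ln t_1=L_{2k}(n)$ and $2.48\cdot3.27<8.2$. $\Box$

### 4.2. A matching lower bound

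**Theorem 5.** *For every integer $B\ge2$ and real $z\ge2$, there is an instance with $B$ positions and identical products such that $z-8.2\le\mathrm{OPT}\le z$ and, for every $k\ge1$,*
$$\mathrm{OPT}-\mathrm{OPT}_k\ge L_{2k}(\min\{B,\mathrm{OPT}\})-12 .$$

*Proof:* Let $n=\lfloor\min\{B,z\}\rfloor$. Take $n$ products with $v_i=ze^z/n$ and $\theta_i=1-1/n$. By Lemma 1, no consideration set yields more than $z$. The products support $ze^z$, so Lemma 6 with sufficiently many levels gives $\mathrm{OPT}\ge z-8.2$. Also,
$$L_{2k}(\min\{B,\mathrm{OPT}\})\le L_{2k}(n+1)\le L_{2k}(n)+\ln\tfrac32 .$$
It therefore suffices to show that any solution with at most $k$ markups and revenue $z-\Lambda$ has
$$\Lambda\ge L_{2k}(n)-3.\tag{8}$$

*Normalization.* We may assume that no markup exceeds $z+1$. Indeed, the revenue $R\le z$ of a consideration set satisfies $\sum_i\beta_i(m_i-R)=R$, and $e^{-m}(m-R)$ decreases for $m\ge R+1$. Capping all markups at $z+1$ therefore lowers no revenue, and it does not increase the number of markups.

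Let $M$ be the largest markup. If the solution is empty or $M\le z/2$, then $\Lambda\ge n/2\ge\ln n$, and (8) holds. Assume $M>z/2$. Write the distinct markups as $M-\delta_i$, with discounts $0=\delta_1<\dots<\delta_r$ and $r\le k$, and set $\delta_{r+1}=\infty$. Let $a=e^{z+1-M}\ge1$. A product with discount $\delta$ has weight $zae^\delta/n$.

*Consecutive discounts cannot be far apart.* Fix $i\le r$ and let $A=ae^{\delta_i}\ge1$. Consider a consideration set with at most $j$ products and revenue $g$. Let $\omega$ be the total weight of its products whose discount exceeds $\delta_i$. Since $jzA/n\ge1$,
$$M-g=\frac{M+\sum_l\beta_l(M-m_l)}{1+\sum_l\beta_l}\ge\frac{z/2+\omega\,\delta_{i+1}}{2jzA/n+\omega}\ge\min\Big\{\frac n{4jA},\,\delta_{i+1}\Big\}.\tag{9}$$
For $i=r$ we have $\omega=0$, and the term $\omega\delta_{i+1}$ is read as zero.

The consumer sees at most $J$ products, where $J$ is geometric with mean $n$. For $j\le n$ we have $\Pr[J=j]\ge1/(en)$. Let $\Lambda'=M-(z-\Lambda)$ and $\tau=\min\{n,\delta_{i+1}\}$. Taking expectations in (9),
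$$4eA\,\Lambda'\ge\sum_{j=1}^n\min\Big\{\frac1j,\frac\tau n\Big\}\ge\sum_{j=1}^n\frac1{j+n/\tau}\ge\ln\Big(1+\frac{n}{1+n/\tau}\Big)\ge\ln\Big(1+\frac\tau2\Big).$$
On the other hand, $a\Lambda'=\Lambda'e^{1-\Lambda'}e^{\Lambda}\le e^\Lambda$. Therefore
$$\ln(1+\tau/2)\le4e\cdot e^{\Lambda+\delta_i}.$$
Put $y_i=\Lambda+3+\delta_i\ge3$. Since $4e^{-2}<0.55$,
$$\min\{n,y_{i+1}\}\le\tau+\Lambda+3\le2\exp(0.55\,e^{y_i})+y_i\le\exp(\exp y_i).\tag{10}$$

*Iteration.* Let $i\le r$ be the first index with $y_{i+1}\ge n$. It exists because $y_{r+1}=\infty$. Applying (10) at the indices $1,\dots,i$ shows that $n$ is at most the $2i$-fold iterated exponential of $y_1=\Lambda+3$. As $i\le k$, this gives (8). $\Box$

**Corollary 1.** *The supremum of $\mathrm{OPT}-\mathrm{OPT}_k$ over all instances with $B\ge2$ positions lies between $L_{2k}(B)-12$ and $L_{2k}(B)+9$. The least $k$ for which it is at most $9$ equals $\frac12\log^*B+O(1)$.*

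*Proof:* For the first claim, use Theorem 4, and Theorem 5 with $z=B+9$. If $2k>\log^*B$, then $L_{2k}(B)=0$ and the supremum is at most 9. Conversely, if it is at most 9, then $L_{2k}(B)\le21$, so $\log^*B\le2k+3$. $\Box$

## 5. Conclusion

We have bounded what the common-markup rule of [1] can achieve. Some single-markup solution always earns $0.93$ of the optimum, a ratio of $3/4$ is attainable in polynomial time, and $0.975$ is impossible. With $k$ markups, the worst-case additive loss is $L_{2k}(B)+O(1)$. This last result is asymptotic, since our constants exceed $L_{2k}(B)$ for lists of practical length. The exact single-markup ratio remains open, as does the case of product-specific price sensitivities.
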